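# On the superlinear convergence of inexact Newton-like methods that ignore a nondifferentiable term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which Lipschitz maps $G$ an inexact Newton-like method for $F(x)+G(x)=y$ in $\mathbb R^d$ converges superlinearly, although its linear systems use only the continuous invertible derivative $F'$. The residual control is quadratic, and all results are local. R-superlinear convergence at almost every solution is equivalent to $F'^{-1}G'$ being nilpotent almost everywhere. We study what this condition implies at the remaining solutions when $F'$ is Lipschitz. For $d=2$ it forces two-step quadratic convergence at every solution, without semismoothness. For $d\ge3$ it guarantees no R-order above one. If $G$ is piecewise $C^{1,1}$, it forces $d$-step quadratic convergence outside a set of codimension three. For $d\ge6$ this codimension is sharp: there is a piecewise linear $G$ with nilpotent pieces for which convergence is only linear at every solution in a subspace of codimension three.

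**MSC:** 65H10, 65J15, 47J25, 49J52

**Keywords:** Inexact Newton-like method; Nondifferentiable term; Nilpotent Jacobian; R-order; Piecewise linear map

## 1. Introduction

The following notation is fixed. $D$ is a nonempty open convex subset of $\mathbb R^d$, $d\ge2$, and $B_r(x)$ is the open ball with centre $x$ and radius $r$. Norms are Euclidean unless stated otherwise, and $g^m$ is the $m$-fold composition of a map $g$. The map $F:D\to\mathbb R^d$ is continuously differentiable, $G:D\to\mathbb R^d$ is locally Lipschitz, and $H=F+G$. The matrix $A(x)$ is invertible and depends continuously on $x\in D$.

Consider the equation
$$F(x)+G(x)=y. \tag{1}$$
A classical way to solve it is to take Newton steps in which only $F$ is differentiated. This method goes back to Zinčenko [1], and its majorant theory was developed in [2,3]. Singh [4] combined it with inexact steps [5] under the quadratic residual control used by Shen and Li [6].

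**Algorithm 1.1** (Inexact Newton-like method [4]). Fix $\eta\ge0$ and $x_0\in D$. Given $x_n\in D$, choose $x_{n+1}$ such that
$$A(x_n)(x_{n+1}-x_n)=y-H(x_n)+r_n,\qquad \|r_n\|\le\eta\|H(x_n)-y\|^2. \tag{2}$$

The main case is $A=F'$. In [4] the residuals are preconditioned by $A(x_0)^{-1}$, which locally only changes $\eta$.

Theorem 4.6 of [4] asserts that $\|x_{n+1}-x_n\|\le\theta^{2^{n-1}}\|x_n-x_{n-1}\|$, where $\theta<1$ for a small initial residual. This cannot hold in the stated generality. On the real line take $F(x)=x$, $G(x)=-|x|/4$, $A=1$, $y=0$, $r_n=0$ and a small $x_0>0$. The hypotheses hold, but $x_n=4^{-n}x_0$. The assertion nevertheless raises a question:

*Which nondifferentiable terms can be left out of the Jacobian without losing fast convergence, whatever the right-hand side?*

Every $x^*\in D$ solves (1) for $y=H(x^*)$, so we regard the solution as the parameter. Where $H$ is differentiable, put
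$$N(x)=I-A(x)^{-1}H'(x).$$
For $A=F'$ this is $-F'(x)^{-1}G'(x)$. At such points the rate is governed by the spectral radius of $N(x^*)$; see Ortega and Rheinboldt [7, Section 10.1] and Cătinaş [8]. This leads to the condition

**(N)** $N(x)$ is nilpotent for almost every $x\in D$.

The spectral theory says nothing at solutions where $G$ is not differentiable. The usual tool there is semismoothness, or more generally a Newton map [9,10], which requires the iteration matrix to approximate all of $H$ to first order. Gfrerer and Outrata [11] showed that a map with a semismooth derivative on an open set is strictly differentiable almost everywhere in that set. Condition (N) allows maps that are nowhere strictly differentiable.

Our aim is to find what (N) implies beyond the spectral theory. We prove the following.

1. If $d=2$, then (N) gives two-step superlinear convergence at **every** solution. If $A=F'$ is locally Lipschitz, it gives two-step quadratic convergence (Theorem 3.3).
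2. If $d\ge3$, then (N) guarantees no R-order above one, even for $F(x)=x$, $A=I$ and $G\in C^1$ (Theorem 3.5).
3. If $H$ is piecewise $C^{1,1}$ and $A$ is locally Lipschitz, then (N) gives $d$-step quadratic convergence outside finitely many submanifolds of codimension three (Theorem 4.2).
4. If $d\ge6$, codimension three is sharp, and convergence on the exceptional set can be exactly linear (Theorem 4.3).

Two topics in dynamics are related. Polynomial maps with nilpotent Jacobian can have unbounded orbits in dimension three [12]. That phenomenon is global, since such maps converge superlinearly near a fixed point. It is also known that a continuous piecewise linear map with stable pieces can have an unstable fixed point; see [13]. We know of no earlier example in which all pieces are nilpotent, and of no earlier form of statements 1 and 3.

Section 2 contains definitions and known results. Section 3 treats Lipschitz terms. Section 4 treats piecewise smooth terms and ends with two examples.

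## 2. Preliminaries

For $x^*\in D$ we take $y=H(x^*)$ and write $e_n=x_n-x^*$. The number $\eta$ is fixed but arbitrary. The symbols $O$ and $o$ are uniform over the residuals allowed by (2).

**Definition 2.1.** At $x^*$, Algorithm 1.1

(a) is *R-superlinear* if, for each $\varepsilon>0$, all sequences (2) starting sufficiently near $x^*$ are well defined, remain in $B_\varepsilon(x^*)$ and satisfy $\|e_n\|^{1/n}\to0$;

(b) has *R-order at least* $p>1$ if, in addition, each such sequence satisfies $\|e_n\|\le C\theta^{p^n}$ for some $C>0$ and $\theta\in(0,1)$;

(c) is *$m$-step superlinear* if $e_m=o(\|e_0\|)$, and *$m$-step quadratic* if $e_m=O(\|e_0\|^2)$, as $e_0\to0$.

**Lemma 2.2.** *Put*
$$g(e)=e-A(x^*)^{-1}\big(H(x^*+e)-H(x^*)\big). \tag{3}$$

(a) *For fixed $m$, $e_m=g^m(e_0)+o(\|e_0\|)$. If $A$ is locally Lipschitz, the remainder is $O(\|e_0\|^2)$.*

(b) *An $m$-step superlinear method is R-superlinear. An $m$-step quadratic method has R-order at least $2^{1/m}$.*

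**Proof.** By (2),
$$e_1-g(e_0)=\big(A(x^*)^{-1}-A(x_0)^{-1}\big)(H(x_0)-y)+A(x_0)^{-1}r_0 .$$
This gives (a) for $m=1$. The general case follows by induction, because $g$ is Lipschitz near $0$ and $g(0)=0$.

In particular, $\|e_{n+1}\|\le C\|e_n\|$ near $x^*$, so for (b) it suffices to consider the indices $km$. In the superlinear case, $\|e_{(k+1)m}\|\le\varepsilon_k\|e_{km}\|$ with $\varepsilon_k\le1/2$ and $\varepsilon_k\to0$. In the quadratic case, $C\|e_{km}\|\le(C\|e_0\|)^{2^k}$ for a suitable $C$. □

The next result is a low-regularity form of the theorem that flat surfaces are ruled.

**Lemma 2.3** (Kirchheim [14], Pakzad [15]). *Let $B\subset\mathbb R^2$ be an open disc. Let $f:B\to\mathbb R^2$ be Lipschitz, with $f'$ symmetric and singular almost everywhere. For every $x\in B$, the map $f$ is constant either near $x$ or on a full chord of $B$ through $x$.*

We also use three standard facts about Lipschitz maps [16,17]. They are differentiable almost everywhere. Their derivative vanishes almost everywhere on each level set. If $f_k\to f$ locally uniformly with bounded Lipschitz constants, then $f_k'\to f'$ and $\det f_k'\to\det f'$ in the sense of distributions.

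A *continuous selection* of finitely many maps is a continuous map that agrees at each point with at least one of them.

**Lemma 2.4** (Scholtes [18, Section 4.1]). *Let $H$ be a continuous selection of $C^1$ maps $H_1,\dots,H_p$. Let $\mathcal I(x^*)$ be the set of $i$ such that $x^*$ lies in the closure of the interior of $\{H=H_i\}$. Near $x^*$, the map $H$ is a selection of the $H_i$ with $i\in\mathcal I(x^*)$. The directional derivative $H'(x^*;\cdot)$ exists and is a continuous selection of the matrices $H_i'(x^*)$, $i\in\mathcal I(x^*)$.*

## 3. Convergence analysis of Algorithm 1.1 for Lipschitz terms

We first record what the classical spectral argument [7] gives.

**Proposition 3.1.** *The following are equivalent: condition* (N); *R-superlinear convergence at almost every $x^*\in D$; $d$-step superlinear convergence at almost every $x^*\in D$.*

*If $A=F'$, convergence is one-step superlinear at almost every $x^*$ if and only if $G$ is constant.*

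**Proof.** Let $H$ be differentiable at $x^*$ and put $N=N(x^*)$. Lemma 2.2 gives $e_m=N^me_0+o(\|e_0\|)$. Hence the method is $m$-step superlinear exactly when $N^m=0$. This proves the last assertion and the sufficiency of (N).

Suppose that $N$ is not nilpotent. Split $\mathbb R^d=E_0\oplus E_1$ into invariant subspaces, with $N$ nilpotent on $E_0$ and invertible on $E_1\ne\{0\}$. Choose $\mu>0$ with $\|Ne\|\ge3\mu\|e\|$ on $E_1$, and a norm on $E_0$ with $\|Ne\|\le\mu\|e\|$. Give the direct sum the maximum norm.

Near $x^*$ we have $\|e_{n+1}-Ne_n\|\le\mu\|e_n\|$. Suppose that the $E_1$-component of $e_n$ has norm $\|e_n\|$. Then the $E_1$-component of $e_{n+1}$ has norm at least $2\mu\|e_n\|$, and its $E_0$-component has norm at most $2\mu\|e_n\|$. Thus a sequence with $0\ne e_0\in E_1$ that stays near $x^*$ satisfies $\|e_n\|\ge(2\mu)^n\|e_0\|$. The method is therefore not R-superlinear at $x^*$. □

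At a point of nondifferentiability, successive steps involve Jacobians that need not be close to each other, and a product of different nilpotent matrices need not be small. In the plane, the fact that they are derivatives of one map makes the product small.

**Lemma 3.2.** *Let $g:B_R(0)\subset\mathbb R^2\to\mathbb R^2$ be $L$-Lipschitz, with $g(0)=0$ and $g'$ nilpotent almost everywhere. If $\|e\|<R/2$ and $\|g(e)\|<R/2$, then*
$$\|g(g(e))\|\le\frac{L^2(1+L)}{R}\,\|e\|^2. \tag{4}$$

**Proof.** *Step I.* We show that, for almost every pair $(x,z)\in B_{R/2}(0)\times B_{R/2}(0)$,
$$\|g'(x)g'(z)\|\le\frac{2L^2}{R}\|x-z\|. \tag{5}$$

Let $J$ be the rotation by $\pi/2$. Since $g'$ has zero trace and determinant, $Jg'$ is symmetric and singular. Hence Lemma 2.3 applies to $Jg$.

Let $Z$ be the set of points of $B_{R/2}(0)$ where $g'$ exists and is nonzero and nilpotent. For $x\in Z$, the map $g$ is not constant near $x$, so it is constant on a chord through $x$. A unit direction $v_x$ of this chord spans the kernel of $g'(x)$, which is also its range. Thus
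$$g'(x)=\alpha_xv_x(Jv_x)^T,\qquad|\alpha_x|\le L .$$
For $x,z\in Z$ it follows that $\|g'(x)g'(z)\|\le L^2\sin\vartheta$, where $\vartheta\in[0,\pi/2]$ is the angle between the two chords.

Suppose that $g(x)\ne g(z)$. Then the chords are disjoint. Either $\vartheta=0$, or their lines meet at a point $q\notin B_R(0)$. In the second case the distance from $x$ to the line through $z$ is $\|x-q\|\sin\vartheta$, so
$$\tfrac R2\sin\vartheta\le\|x-q\|\sin\vartheta\le\|x-z\|.$$
This gives (5) for such pairs.

Each level set of $g$ meets $Z$ in a null set. By Fubini's theorem, the pairs in $Z\times Z$ with $g(x)=g(z)$ form a null set. Outside $Z$ we have $g'=0$ almost everywhere in $B_{R/2}(0)$. This proves (5).

*Step II.* Let $g_\varepsilon$ be the convolution of $g$ with a nonnegative mollifier supported in $B_\varepsilon(0)$. Averaging (5) in both variables gives
$$\|g_\varepsilon'(x)g_\varepsilon'(z)\|\le\frac{2L^2}{R}\big(\|x-z\|+2\varepsilon\big)\quad\text{for all }x,z\in B_{R/2-\varepsilon}(0).$$
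Put $M_\varepsilon(w)=\int_0^1g_\varepsilon'(tw)\,dt$. Then $\|M_\varepsilon(w)\|\le L$ and $M_\varepsilon(w)w\to g(w)$ as $\varepsilon\to0$. Hence $M_\varepsilon(g(e))M_\varepsilon(e)e\to g(g(e))$, and
$$\|g(g(e))\|\le\frac{2L^2}{R}\|e\|\int_0^1\!\!\int_0^1\|sg(e)-te\|\,ds\,dt\le\frac{L^2(1+L)}R\|e\|^2 .\qquad\square$$

**Theorem 3.3.** *Let $d=2$.*

(a) *Condition* (N) *holds if and only if Algorithm 1.1 is two-step superlinear at every $x^*\in D$.*

(b) *If* (N) *holds and $A=F'$ is locally Lipschitz, then Algorithm 1.1 is two-step quadratic at every $x^*\in D$. In particular, it has R-order at least $\sqrt2$.*

**Proof.** (a) The necessity of (N) follows from Proposition 3.1. Assume (N), fix $x^*$, and define $g$ by (3). By Lemma 2.2, it suffices to prove $g(g(e))=o(\|e\|)$.

If this fails, there are $c>0$, numbers $\delta_k\downarrow0$ and unit vectors $w_k$ with $\|g(g(\delta_kw_k))\|\ge c\delta_k$. Put $g_k(w)=g(\delta_kw)/\delta_k$. Along a subsequence, $w_k\to w_\infty$ and $g_k\to g_\infty$ locally uniformly. The limit is Lipschitz on $\mathbb R^2$ and satisfies $g_\infty(0)=0$ and $\|g_\infty(g_\infty(w_\infty))\|\ge c$.

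For almost every small $e$,
$$g'(e)-N(x^*+e)=\big(A(x^*+e)^{-1}-A(x^*)^{-1}\big)H'(x^*+e).$$
By (N) and the continuity of $A$, the trace and determinant of $g_k'$ tend to zero in $L^\infty_{\rm loc}$. Passing to the limit in distributions shows that $g_\infty'$ is nilpotent almost everywhere. Letting $R\to\infty$ in (4) gives $g_\infty\circ g_\infty=0$, a contradiction.

(b) The map $F$ is a $C^1$ diffeomorphism near $x^*$. Put
$$u_n=F(x_n)-F(x^*),\qquad h(u)=G(x^*)-G\big(F^{-1}(F(x^*)+u)\big). \tag{6}$$
The norms of $u_n$ and $e_n$ are comparable. The map $h$ is Lipschitz near $0$, and $h(0)=0$. Almost everywhere its derivative is $-G'(x)F'(x)^{-1}$, where $x=F^{-1}(F(x^*)+u)$. This matrix is similar to $N(x)$, so Lemma 3.2 applies to $h$.

Since $F'$ is Lipschitz and $x_{n+1}-x_n=O(\|e_n\|)$, Taylor's formula and (2) give
$$F(x_{n+1})=F(x_n)+F'(x_n)(x_{n+1}-x_n)+O(\|e_n\|^2)=y-G(x_n)+O(\|e_n\|^2).$$
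That is,
$$u_{n+1}=h(u_n)+O(\|u_n\|^2). \tag{7}$$
Therefore $u_2=h(h(u_0))+O(\|u_0\|^2)=O(\|u_0\|^2)$. □

The Lipschitz constant of $G$ need not be small. The argument also applies in Banach spaces when the nondifferentiable term has a two-dimensional range.

**Corollary 3.4.** *Let $F$ and $G$ map a neighbourhood of $x^*$ in a Banach space $X$ into a Banach space $Y$. Suppose that $A=F'$ is Lipschitz and invertible, and that $G$ is Lipschitz with values in a two-dimensional subspace $V$. Define $h$ by* (6). *If $h|_V$ has a nilpotent derivative at almost every point near $0$ in $V$, then Algorithm 1.1 is three-step quadratic at $x^*$.*

**Proof.** The proof of (7) does not use the dimension. Hence $u_3=h^3(u_0)+O(\|u_0\|^2)$. Since $h(u_0)\in V$, Lemma 3.2, applied with a Euclidean norm on $V$, gives $h^2(h(u_0))=O(\|u_0\|^2)$. □

The proof of Lemma 3.2 rests on the fact that nearby disjoint chords of a disc are almost parallel. Skew lines destroy this in dimension three. The next construction uses vector fields supported in disjoint straight tubes, as in the Mikado flows of Daneri and Székelyhidi [19].

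**Theorem 3.5.** *Let $d\ge3$, $0<K<1$, $F(x)=x$ and $A=I$. There is a $K$-Lipschitz map $G\in C^1(\mathbb R^d,\mathbb R^d)$, with $G(0)=0$ and $G'(x)^2=0$ for all $x$, such that Algorithm 1.1 has no R-order above one at $x^*=0$, even with $r_n=0$.*

**Proof.** It suffices to treat $d=3$ and to append zero components. For $k\ge1$ put
$$t_k=\frac1k,\qquad\Delta_k=t_k-t_{k+1},\qquad w_k=(1,t_k,t_k^2),$$
$$\delta_1=1,\qquad\delta_{k+1}=\frac{K\Delta_k^2}{20k}\,\delta_k,\qquad p_k=\delta_kw_k,\qquad\varrho_k=\frac{\delta_k\Delta_k^2}{5}.$$
Let $\ell_k=p_k+\mathbb Rw_{k+1}$, and let $U_k$ be the closed tube of radius $\varrho_k$ around $\ell_k$.

For $j>k$ consider the linear functional
$$\Lambda(\xi)=\xi_3-(t_{k+1}+t_{j+1})\xi_2+t_{k+1}t_{j+1}\xi_1 .$$
It has norm less than $2$, and $\Lambda(w_i)=(t_i-t_{k+1})(t_i-t_{j+1})$. Hence it is constant on $\ell_k$ and on $\ell_j$. Its value on $\ell_k$ is at least $\delta_k\Delta_k^2=5\varrho_k$, while its values on $\ell_j$ and at $0$ are nonpositive. So $\ell_k$ has distance more than $2\varrho_k$ from both $\ell_j$ and $0$. As $\varrho_j<\varrho_k$, the tubes are pairwise disjoint and miss $0$.

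Put $\chi(s)=\max\{0,1-s^2\}^2$ and
$$G(x)=-\sum_{k\ge1}\chi\big(\operatorname{dist}(x,\ell_k)/\varrho_k\big)\,p_{k+1}.$$
The $k$th term is $C^1$ and supported in $U_k$. Its derivative has norm at most $2\|p_{k+1}\|/\varrho_k\le K/k$. Because the supports are disjoint, the series and its derivative converge uniformly. Thus $G$ is $C^1$ and $K$-Lipschitz, and $G(0)=0$. The $k$th term is parallel to $w_{k+1}$ and constant in that direction, so $G'(x)^2=0$.

The exact iteration is $x_{n+1}=-G(x_n)$, and $-G(p_k)=p_{k+1}$. The points $p_k$ tend to $0$, and
$$\|p_k\|\ge\delta_k\ge(K/20)^{k-1}(k!)^{-5}.$$
Starting from any $p_k$, we get $\log(1/\|x_n\|)=O(n\log n)$. This excludes every R-order above one. □

## 4. Convergence analysis of Algorithm 1.1 for piecewise smooth terms

We call $H$ *piecewise $C^{1,1}$* if it is a continuous selection of finitely many maps on $D$ with locally Lipschitz derivatives. The main step is algebraic. Its degree argument is the one behind Nagao's decomposition of $GL_2$ over a polynomial ring [20].

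**Lemma 4.1.** *Let $g:\mathbb R^d\to\mathbb R^d$ be a continuous selection of finitely many nilpotent matrices that agree on a subspace of codimension two. Then $g^d=0$.*

**Proof.** *Step I. Reduction to planar sectors.* Write the subspace as $\ker C$, with $C:\mathbb R^d\to\mathbb R^2$ onto. Subtract one of the matrices from $g$. The difference is continuous and takes finitely many values on each coset of $\ker C$, so it depends only on $Cx$. As a function of $Cx$ it is a continuous selection of linear maps on the plane, and hence is linear on each of finitely many sectors.

Number these sectors $1,\dots,m$ in cyclic order, with indices modulo $m$. When $Cx$ lies in sector $i$, we have $g(x)=N_ix$, where
$$N_i=N_1+B_iC,\qquad B_1=0,$$
and $N_i$ is nilpotent. Let $s_i$ be the unit vector on the ray between sectors $i$ and $i+1$, and let $\nu_i$ be a unit normal to it. Continuity gives $B_{i+1}s_i=B_is_i$.

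*Step II. A product of shears.* Since $N_1$ is nilpotent,
$$P_i(t)=I_2-tC(I-tN_1)^{-1}B_i=I_2-\sum_{j=0}^{d-1}t^{j+1}CN_1^jB_i$$
is a $2\times2$ polynomial matrix. Sylvester's determinant identity gives
$$\det P_i(t)=\frac{\det(I-tN_i)}{\det(I-tN_1)}=1.$$
Thus $Q_i=P_i^{-1}P_{i+1}$ is a polynomial matrix of determinant one. It fixes $s_i$, and $Q_i(0)=I_2$. Consequently
$$Q_i(t)=I_2+\mu_i(t)s_i\nu_i^T,\qquad Q_1Q_2\cdots Q_m=I_2, \tag{8}$$
where each $\mu_i$ is a polynomial with $\mu_i(0)=0$.

Call the ray $s_i$ *active* if $\mu_i\ne0$. We claim that all active rays lie on one line. Suppose not, and list them cyclically as $s_{i_1},\dots,s_{i_k}$, with $k\ge2$. At most one of the angular gaps between them equals $\pi$. The product identity in (8) is invariant under cyclic permutation, so we may assume that such a gap, if present, runs from the last ray to the first. Then $\nu_{i_j}^Ts_{i_{j+1}}\ne0$ for $j<k$.

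Each nonzero $\mu_i$ has positive degree. The coefficient of $t^{\sum_j\deg\mu_{i_j}}$ in the product is therefore a nonzero multiple of
$$s_{i_1}(\nu_{i_1}^Ts_{i_2})\cdots(\nu_{i_{k-1}}^Ts_{i_k})\nu_{i_k}^T\ne0 .$$
This contradicts (8) and proves the claim.

*Step III. Products of the pieces vanish.* By the claim, there is a matrix $E=s\nu^T$ with $E^2=0$ such that every $Q_i$ belongs to $I_2+\mathbb R[t]E$. Since $P_1=I_2$, so does every $P_i$. Hence $CN_1^jB_i\in\mathbb RE$ for all $i$ and $j$, and
$$(CN_1^jB_i)(CN_1^{j'}B_{i'})=0. \tag{9}$$

Expand a product of $3d$ matrices $N_1+B_iC$. A term with three or more factors $B_iC$ vanishes by (9). Every other term contains $d$ consecutive factors $N_1$, and also vanishes.

It follows that the subspaces $W_0=\mathbb R^d$, $W_{j+1}=\sum_iN_iW_j$ decrease to $\{0\}$. If two consecutive ones coincide, so do all later ones. Their dimensions therefore drop strictly until they reach zero, and $W_d=\{0\}$. Since $g^d(x)\in W_d$, the proof is complete. □

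**Theorem 4.2.** *Let $H$ be piecewise $C^{1,1}$, let $A$ be locally Lipschitz, and assume* (N). *There is a finite union $\Sigma$ of $C^1$ submanifolds of $D$ of codimension three, empty if $d=2$, such that Algorithm 1.1 is $d$-step quadratic at every $x^*\in D\setminus\Sigma$. In particular, it has R-order at least $2^{1/d}$ there.*

**Proof.** Let $H_1,\dots,H_p$ be the pieces of $H$. For each triple of scalar components of differences $H_i-H_j$, take the set where all three vanish and have linearly independent gradients. Each such set is empty or a $C^1$ submanifold of codimension three. Let $\Sigma$ be their union.

Fix $x^*\notin\Sigma$. For $i\in\mathcal I(x^*)$ put $N_i=I-A(x^*)^{-1}H_i'(x^*)$. The continuous matrix function $I-A^{-1}H_i'$ is nilpotent almost everywhere in the interior of $\{H=H_i\}$. By continuity, $N_i$ is nilpotent.

All $H_i$ with $i\in\mathcal I(x^*)$ agree at $x^*$. Since $x^*\notin\Sigma$, the rows of the matrices $H_i'(x^*)-H_j'(x^*)$, for $i,j\in\mathcal I(x^*)$, span a space of dimension at most two. So the $N_i$ agree on a subspace of codimension two. By Lemmas 2.4 and 4.1, the Lipschitz map
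$$g_*(e)=e-A(x^*)^{-1}H'(x^*;e)$$
satisfies $g_*^d=0$.

For small $e$, consider the continuous curve
$$s\mapsto\frac{H(x^*+se)-H(x^*)}{s},\qquad 0<s\le1 .$$
It tends to $H'(x^*;e)$ as $s\to0$. By Taylor's formula, it lies in a union of at most $p$ closed balls with centres $H_i'(x^*)e$ and radius $c\|e\|^2$, where $c$ is independent of $e$. A connected subset of this union has diameter at most $2pc\|e\|^2$. Hence the map (3) satisfies $g(e)=g_*(e)+O(\|e\|^2)$. Lemma 2.2 now gives
$$e_d=g_*^d(e_0)+O(\|e_0\|^2)=O(\|e_0\|^2).\qquad\square$$

We next show that three independent switches can destroy superlinear convergence. Let $f_0,f_1,f_2$ be the standard basis of $\mathbb R^3$, with indices modulo $3$. Define $\Psi:\mathbb R^3\to\mathbb R^3$ and $T:\mathbb R^3\times\mathbb R^3\to\mathbb R^6$ by
$$\Psi_i(w)=\max\{0,\min\{w_{i-1},-w_{i+1}\}\},\qquad T(u,v)=\big(\Psi(u-v),\,u\big). \tag{10}$$
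The sign pattern of $\Psi$ is that of the three-party Boolean process studied by Baumeler and Wolf [21]. For $d>6$ we let $T$ ignore the additional variables, and we append zero components to $T$ and to vectors of $\mathbb R^6$.

**Theorem 4.3.** *Let $d\ge6$ and $0<\kappa<1/2$, and use the maximum norm. Put $F(x)=x$, $A=I$ and $G=-\kappa T$.*

(a) *The map $G$ is $2\kappa$-Lipschitz and is a continuous selection of seven nilpotent matrices. In particular,* (N) *holds.*

(b) *Let $x^*$ belong to the subspace $\{u=v\}$, which has codimension three. Suppose that $\tau>0$, $320\eta\tau\le\kappa$ and $\|e_0-\tau(f_0,f_{-1})\|\le\tau/20$. Then every sequence* (2) *satisfies*
$$\tfrac35\tau\kappa^n\le\|x_n-x^*\|\le\tfrac75\tau\kappa^n\qquad(n\ge0). \tag{11}$$

**Proof.** (a) The Lipschitz bound follows from (10). The component $\Psi_i$ is nonzero exactly on $\Omega_i=\{w_{i-1}>0>w_{i+1}\}$. These three sets are pairwise disjoint, because $w_{i-1}$ is positive on $\Omega_i$ and negative on $\Omega_{i+1}$. Thus $\Psi$ is a selection of the seven matrices
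$$0,\qquad f_if_{i-1}^T,\qquad -f_if_{i+1}^T\qquad(i=0,1,2).$$
Each of these matrices $P$ satisfies $P^2=0$. The corresponding piece of $T$ on $\mathbb R^6$ is
$$\begin{pmatrix}P&-P\\ I&0\end{pmatrix}.$$
Its characteristic polynomial is $\det(\lambda^2I-(\lambda-1)P)=\lambda^6$, so it is nilpotent.

(b) The mechanism is the three-cycle
$$T(f_n,f_{n-1})=(f_{n+1},f_n).$$
We check that the residuals cannot disrupt it. For the given $x^*$ we have $T(x^*+e)-T(x^*)=T(e)$, so $e_{n+1}=\kappa T(e_n)+r_n$. Write $e_n=\tau\kappa^nz_n$. Then
$$z_0=(f_0,f_{-1})+\varepsilon_0,\qquad z_{n+1}=T(z_n)+\varepsilon_{n+1},\qquad\varepsilon_{n+1}=\frac{r_n}{\tau\kappa^{n+1}},$$
with $\|\varepsilon_0\|\le1/20$.

Let $u_n,v_n$ be the first two blocks of $z_n$, and let $\varepsilon_n',\varepsilon_n''$ be those of $\varepsilon_n$. Any further coordinates of $z_n$ equal those of $\varepsilon_n$. Put $\varepsilon_{-1}=0$, $t_{-1}=t_0=1$ and $\beta_j=2\|\varepsilon_j\|+\|\varepsilon_{j-1}\|$. We construct numbers $t_n$ inductively so that
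$$\sum_{j\le n}\|\varepsilon_j\|\le\frac1{10},\qquad|t_n-1|\le\sum_{0\le j<n}\beta_j, \tag{12}$$
$$u_n=t_nf_n+\varepsilon_n',\qquad v_n=t_{n-1}f_{n-1}+\varepsilon_{n-1}'+\varepsilon_n''. \tag{13}$$

These relations hold for $n=0$. Assume them up to $n$. For $j\le n$ they give $|t_j-1|\le3/10$ and
$$\tfrac35\le\|z_j\|\le\tfrac75. \tag{14}$$
Since $H$ is $2$-Lipschitz, (2) and (14) yield $\|\varepsilon_{j+1}\|\le8\eta\tau\kappa^{j-1}$. Hence
$$\sum_{j\le n+1}\|\varepsilon_j\|\le\frac1{20}+\frac{16\eta\tau}{\kappa}\le\frac1{10}.$$

By (13), the vector $u_n-v_n$ differs from $t_nf_n-t_{n-1}f_{n-1}$ by at most $\beta_n\le1/5$. It therefore lies in $\Omega_{n+1}$, and
$$\Psi(u_n-v_n)=t_{n+1}f_{n+1}\quad\text{with}\quad|t_{n+1}-\min\{t_n,t_{n-1}\}|\le\beta_n .$$
This proves (12) and (13) for $n+1$. Thus (14) holds for all indices, which is (11). □

**Remark 4.4.** For $\kappa>1$ the three-cycle shows that $0$ is an unstable fixed point of the continuous piecewise linear map $\kappa T$, although every piece has spectral radius zero.

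The first example below shows that the orders in Theorems 3.3(b) and 4.2 are sharp, even with exact steps.

**Example 4.5.** For $x=(\xi_1,\dots,\xi_d)$ and $K>0$ let
$$F(x)=(\xi_1,\dots,\xi_{d-1},\xi_d+\xi_1^2),\qquad G(x)=-K(|\xi_2|,\xi_3,\dots,\xi_d,0),$$
so that $G(x)=-K(|\xi_2|,0)$ when $d=2$. Take $A=F'$, $y=0$ and $r_n=0$.

The matrix $G'F'^{-1}$ need not be nilpotent away from $\xi_1=0$, so we correct $G$ by setting $\widetilde G=G\circ F$. Then $\widetilde G'F'^{-1}=G'\circ F$ is strictly triangular, and (N) holds for $F+\widetilde G$. There are only two pieces, and they differ in one component, so $\Sigma$ is empty.

In the variable $u=F(x)$, an exact step for $F+\widetilde G=0$ is $u\mapsto u^+$, where
$$u_1^+=K|u_2|,\qquad u_i^+=Ku_{i+1}\quad(1<i<d),\qquad u_d^+=(u_1^+-u_1)^2 .$$
One step takes $(t,0,\dots,0)$ to $(0,\dots,0,t^2)$. The next $d-1$ steps lead to $(K^{d-1}t^2,0,\dots,0)$. The R-order at $0$ is therefore exactly $2^{1/d}$.

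The second example is covered by Theorem 3.3 but has no semismooth derivative on any open set.

**Example 4.6.** Let $S\subset\mathbb R$ be a measurable set such that both $S$ and its complement meet every interval in positive measure. On $D=\{\xi_1>1,\ |\xi_2|<\xi_1\}\subset\mathbb R^2$ put $F(x)=x$, $A=I$ and
$$G(x)=\int_0^{\xi_2/\xi_1}\mathbf 1_S(t)\,(1,t)\,dt .$$
With $s=\xi_2/\xi_1$, we have almost everywhere
$$G'(x)=\frac{\mathbf 1_S(s)}{\xi_1}\begin{pmatrix}-s&1\\-s^2&s\end{pmatrix}.$$
These matrices are nilpotent. Their kernels vary with $s$, so no basis makes all of them triangular.

The derivative $G'$ vanishes on a dense set and has norm at least $1/\xi_1$ on another dense set. Hence $H$ is nowhere strictly differentiable, and by [11] it has no semismooth derivative on any open set. Nevertheless, Theorem 3.3(b) gives two-step quadratic convergence at every $x^*\in D$.

## 5. Conclusions

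For $A=F'$, a nonconstant Lipschitz term cannot be ignored while keeping one-step superlinear convergence at almost every solution. R-superlinear convergence survives at almost every solution exactly under condition (N).

When $F'$ is locally Lipschitz, (N) yields the sharp R-order $\sqrt2$ at every solution in the plane. In every higher dimension it fails to guarantee an R-order above one. For piecewise $C^{1,1}$ equations it yields the sharp R-order $2^{1/d}$ outside a set of codimension three, and for $d\ge6$ convergence can be linear on a set of exactly that codimension.

We have not decided whether (N) implies R-superlinear convergence at every solution when $d=3,4,5$.
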